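# ON THE UNIFORM CONVERGENCE OF SAMPLE DISTRIBUTIONS: EVERY METRIC SPACE HAS A BASE OF VC DIMENSION AT MOST FOUR

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Let $\mu_n$ be the sample distribution of $n$ independent observations with common distribution $\mu$. On the line, the Glivenko–Cantelli theorem gives convergence of $\mu_n$ to $\mu$ uniformly over a base of the topology, the open intervals, at a rate which does not depend on $\mu$. Varadarajan (1958) carried one consequence of this, weak convergence, over to an arbitrary metric space. He showed that it holds almost surely exactly when the observations are strongly measurable. Here we carry over the uniform statement itself (definitions are in section 1).

*Every metric space has a base $\mathcal B$, closed under finite intersections, whose Vapnik–Chervonenkis dimension is at most $4$. For all strongly measurable, independent and identically distributed observations,*
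$$E\sup_{B\in\mathcal B}|\mu_n(B)-\mu(B)|\le \frac{C}{\sqrt n},$$
*where $C$ is an absolute constant, and the supremum tends to zero almost surely. Convergence on $\mathcal B$ to a limit with separable support implies weak convergence.*

Thus Hilbert space and $C[0,1]$ have bases with no larger VC dimension than the rectangles of the plane.

One property of distribution functions does depend on dimension, namely Lévy's criterion that convergence at the points of continuity suffices. We prove that *a separable metric space has a distribution-free class of Borel sets satisfying this criterion for every limit if and only if the space is finite-dimensional.*

The construction also gives a class of VC dimension at most $3$ and infinite spherical dimension. This answers a question of Chornomaz, Moran and Waknine (2025).

## 1. Definitions and remarks

Throughout, $\mathfrak M$ is a metric space and measures are Borel probability measures. Weak convergence, written $\nu_k\Longrightarrow\nu$, is equivalent to $\liminf\nu_k(G)\ge\nu(G)$ for all open $G$. A measurable mapping is *strongly measurable* if it is an almost sure limit of simple mappings. This happens exactly when its distribution has separable support (Varadarajan, 1958, Theorem 2).

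A class $\mathcal C$ of sets *shatters* a finite set $S$ if every subset of $S$ has the form $C\cap S$ with $C\in\mathcal C$. Its *VC dimension* is the supremum of the sizes of the shattered sets (Vapnik and Chervonenkis, 1971). Sets $C_1,\dots,C_d$ are *independent* if all $2^d$ cells of their Venn diagram are non-empty. A class which shatters $2^d$ points has $d$ independent members, and a class with $2^d$ independent members shatters $d$ points.

Sets $C_1,\dots,C_k$ form a *$k$-crown* if there are points $x_1,\dots,x_k$ such that $x_i\in C_j$ exactly when $i\ne j$. A class without $k$-crowns has VC dimension less than $k$.

A class $\mathcal C$ of Borel sets is *distribution-free* if the outer expectation of $\sup_{C\in\mathcal C}|\mu_n(C)-\mu(C)|$ tends to zero uniformly in $\mu$. Following Billingsley (1968), it is *convergence-determining* if $\nu_k\Longrightarrow\nu$ whenever $\nu_k(C)\to\nu(C)$ for all $C\in\mathcal C$ with $\nu(\partial C)=0$.

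For a partially ordered set (*poset*) $L$, we put $\downarrow y=\{x:x\le y\}$. We write $|L|$ for the simplicial complex whose simplices are the finite totally ordered subsets of $L$. A *$k$-crown in $L$* consists of elements $x_1,\dots,x_k,y_1,\dots,y_k$ such that $x_i\le y_j$ exactly when $i\ne j$. A monotone map $f$ of posets induces a simplicial map $|f|$, and $|f|,|g|$ are homotopic if $f\le g$ (Quillen, 1978).

We use the acyclic carrier theorem and the theorems of Hurewicz and Whitehead (Spanier, 1966), the paracompactness of metric spaces (Stone, 1948), and the following three results.

(A) If $\mathcal C$ is a countable class of Borel sets of VC dimension at most $v$, then $E\sup_{\mathcal C}|\mu_n-\mu|\le C_0\sqrt{v/n}$, with $C_0$ absolute. The supremum exceeds its mean by more than $t$ with probability at most $e^{-2nt^2}$ (see Devroye and Lugosi, 2001).

(B) Let $\mathcal E$ be a family of continuous $\{0,1\}$-valued functions on a compact metric space, and suppose that no infinite sequence of the sets $\{e=1\}$ is independent. Then every function in the pointwise closure of $\mathcal E$ is the pointwise limit of a sequence from $\mathcal E$ (Rosenthal, 1974; Bourgain, Fremlin and Talagrand, 1978).

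(C) For separable metric spaces, $\dim$ may be defined inductively through boundaries of small neighbourhoods. It is monotone, and the dimension of a finite union of closed sets is the largest of their dimensions. A space of dimension $d$ embeds in $\mathbb R^{2d+1}$ (Hurewicz and Wallman, 1941).

Earlier work on uniform convergence in general spaces has mostly concerned a class given in advance. In infinite dimension it can fail for half-spaces (Sazonov, 1963) and for balls (Topsøe, Dudley and Hoffmann-Jørgensen, 1976; see also van Delft, 2026). Van Handel (2013) characterizes the separable classes for which it holds under every measure on a standard space. In a separable space, the cells of a refining sequence of fine partitions form a distribution-free class. But they supply no small neighbourhoods at their boundary points, and this is the whole difficulty in obtaining a base.

The closest topological result known to me points the other way. By a theorem of Nagata (1965), $\dim\mathfrak M\le d$ if and only if there is a base in which, among any $d+2$ members with a common point, one contains another. Theorem 1 shows that if "another" is weakened to "the intersection of the others", five members are enough in every dimension.

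The unfolding in Lemma 1 adapts ideas of Danzer (1984) and Davis (1983). Related coverings which remove short cycles were built by Hodkinson and Otto (2003) and by Januszkiewicz and Świątkowski (2006). Matching homology first and treating the fundamental group separately is in the spirit of Kan and Thurston (1976). The mapping cylinders of posets in Lemma 3 are those of Barmak and Minian (2008).

## 2. Theorems

Lemmas 1 and 2 show that every homology class of a finite complex comes from a poset without 3-crowns. Lemma 3 attaches cones over such posets, and obtains a system of contractible complexes without ever creating a 4-crown. Lemma 4 maps $\mathfrak M$ into this system.

Fix $m\in\{2,3\}$ and put $R=\mathbb Z[1/m]$. Let $L$ be a finite poset. A *flow* is a formal sum $c=\sum_{u<v}c_{uv}[u,v]$ with coefficients in $\mathbb Z/m$. We set $\partial[u,v]=v-u$ and $[u,u]=0$. The *feet* of $c$ are the elements $u$ with $c_{uv}\neq0$ for some $v$. A foot is never maximal in $L$. The flow *lies above* $x$ if all its feet are $\ge x$.

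For $x,y\in L$ and flows $a,c$, write $(x,a)\le(y,c)$ if
$$x\le y,\qquad c-a\text{ lies above }x,\qquad \partial(c-a)=y-x .$$
This relation is reflexive and transitive. Identifying pairs which are related in both directions, we get a finite poset $L^*$, the *unfolding* of $L$. The map $\rho(x,a)=x$ is strictly monotone.

For $i=0,1,2$, say that $L$ has *property $M_i$* if any two elements with a common lower bound have a greatest lower bound, provided at most $i$ of the two are maximal. By induction, $M_0$ and $M_1$ extend from pairs to non-empty sets with at most $0$ or $1$ maximal elements respectively. Likewise $M_2$ extends to all non-empty sets.

**Lemma 1 :** (i) *$\rho$ maps each $\downarrow(y,c)$ isomorphically onto $\downarrow y$.*

(ii) *There is an augmentation-preserving chain map $T:C_*(|L|;R)\to C_*(|L^*|;R)$ which sends each simplex to a combination of simplices lying over it.*

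(iii) *If $L$ has $M_i$, where $i=0$ or $1$, then $L^*$ has $M_{i+1}$.*

(iv) *If $L$ has $M_2$ and no $\downarrow y$ contains a 3-crown, then $L^*$ has no 3-crown.*

*Proof :* (i) If $x\le y$, then $(x,c-[x,y])\le(y,c)$. If $(x,a)$ and $(x,a')$ are both below $(y,c)$, then $a-a'$ lies above $x$ and has boundary zero, so the two are identified. Thus $\rho$ is a bijection of $\downarrow(y,c)$ onto $\downarrow y$. The same existence and uniqueness, applied below each element of $\downarrow(y,c)$, show that its inverse is monotone.

(ii) The group of flows acts on $L^*$ by translation, transitively on each fibre of $\rho$. By (i), a lift of a simplex of $|L|$ is determined by the lift of its top vertex. So the action on the lifts of a simplex is transitive, and their number is a power of $m$. Let $T$ send a simplex to the average of its lifts. Omitting a given vertex commutes with the action, and so carries this average to the average of the lifts of the corresponding face. Hence $T$ is a chain map.

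(iii) Suppose $(y,c)$ and $(y',c')$ have a common lower bound. Then $\partial(c'-c)=y'-y$. Under (i), their common lower bounds correspond exactly to the common lower bounds in $L$ of $y$, $y'$ and the feet of $c'-c$.

If $y\ne y'$, both occur as endpoints in $c'-c$, so each is $\ge$ some foot. They can be omitted from the list, and $M_0$ applies. If $y=y'$, the list has at most one maximal element, and $M_1$ applies. If moreover one of $(y,c),(y,c')$ is not maximal, then neither is $y$, and $M_0$ suffices.

(iv) Suppose $(x_i,a_i)$ and $(y_j,c_j)$ form a 3-crown. Whenever $\{i,j,k\}=\{1,2,3\}$, the flow $c_j-c_k$ lies above $x_i$ and has boundary $y_j-y_k$.

Define a flow $e$ one coefficient at a time. Take the value shared by two of $c_1,c_2,c_3$ if there is one, and otherwise the value of $c_1$. Where $c_j$ differs from $e$, it differs from both of the other flows. Hence $c_j-e$ lies above $x_i$ for both $i\ne j$.

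The formal sum
$$w=y_j-\partial(c_j-e)$$
does not depend on $j$, and its coefficients add up to $1$. Every element occurring in it is $\ge x_i$ for $i\ne j$, and therefore, as $j$ is arbitrary, for all $i$. So $x_1,x_2,x_3$ have an upper bound, and by $M_2$ they have a least one, $g$.

Put $b=\sum_v w_v[g,v]$, so that $\partial b=w-g$. For $j\ne i$, the flow
$$e-b-a_i=(c_j-a_i)-(c_j-e)-b$$
lies above $x_i$ and has boundary $g-x_i$. Thus $\tilde g=(g,e-b)$ is above all three $(x_i,a_i)$. By (iii), we may replace each $(y_j,c_j)$ by its greatest lower bound with $\tilde g$. This gives a 3-crown in $\downarrow\tilde g$, which is isomorphic to $\downarrow g$, a contradiction. ∎

**Lemma 2 :** *Let $U$ be a non-empty finite poset. There are a finite poset $Q$ without 3-crowns and a monotone map $\pi:Q\to U$ with the following properties.*

(i) *Each set $\pi(\downarrow q)$ is totally ordered.*

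(ii) *If $F$ is a continuous map on $|U|$ and $F\circ|\pi|$ is null-homotopic, then $F$ is zero on reduced integral homology and sends every loop to a null-homotopic loop.*

*Proof :* Let $K$ be a finite simplicial complex. We first construct

- a finite poset $Q_m$ with $M_2$ and without 3-crowns;
- a monotone map $\varphi$ from $Q_m$ to the poset of non-empty simplices of $K$;
- an augmentation-preserving chain map $s:C_*(K;R)\to C_*(|Q_m|;R)$ such that each $s(\sigma)$ is carried by $\{q:\varphi(q)\subseteq\sigma\}$.

We use induction on the number of simplices, starting with the empty complex. Let $\sigma$ be a maximal simplex, and suppose $Q_m,\varphi,s$ are given for the complex without $\sigma$. Form $L$ by adjoining an element $t$ which lies above exactly the elements of $Z=\{q:\varphi(q)\subsetneq\sigma\}$, and put $\varphi(t)=\sigma$. If $\sigma$ is a vertex, put $s(\sigma)=t$. Otherwise $s(\partial\sigma)$ is a reduced cycle of $|Z|$, and we let $s(\sigma)$ be a chain which it bounds in the cone $|Z\cup\{t\}|$.

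The poset $L$ has $M_0$, since its non-maximal elements belong to $Q_m$. No $\downarrow y$ in $L$ contains a 3-crown, since the top element of $\downarrow t$ cannot take part in one there. By Lemma 1(i), unfolding preserves this last property. So $L^{**}$ has $M_2$, and $L^{***}$ has $M_2$ and no 3-crown. Take $L^{***}$ as the new $Q_m$, and compose $\varphi$ with the three maps $\rho$ and $s$ with the three maps $T$. This completes the induction.

Now let $K=|U|$ and $\pi(q)=\max\varphi(q)$. Then $\pi$ is monotone, and (i) holds because $\pi(\downarrow q)\subseteq\varphi(q)$. The chain map $\pi_*s$ carries every simplex into itself, so it is chain homotopic to the identity by the acyclic carrier theorem. Hence $\pi_*$ is onto in homology with coefficients in $\mathbb Z[1/m]$. This means that for each integral class $z$, some $m^rz$ is the image of an integral class. Since powers of $2$ and $3$ are coprime, the disjoint union of $Q_2$ and $Q_3$ maps onto the integral homology of $K$.

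Finally, choose finitely many edge loops generating the fundamental groups of the components of $K$. Represent each by a simplicial map from a polygon with at least four sides. The poset of vertices and sides of such a polygon has no 3-crown, and it maps monotonically to the simplices of $K$. Define $\pi$ on it by the maximum, as before.

Let $Q$ be the disjoint union of these posets with $Q_2$ and $Q_3$. A 3-crown is connected, so $Q$ has none. Property (ii) follows, since $|\pi|$ is onto in homology and reaches each generating loop up to free homotopy. ∎

**Lemma 3 :** *For every non-empty set $V$ there are a poset $P$ and a map $\kappa$ from $P$ to the non-empty finite subsets of $V$ such that:*

(i) *if $p\le p'$ then $\kappa(p')\subseteq\kappa(p)$, and only finitely many elements lie above any given one;*

(ii) *for each non-empty finite $\sigma\subseteq V$, the complex $|P_\sigma|$ is contractible, where $P_\sigma=\{p:\kappa(p)\subseteq\sigma\}$;*

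(iii) *$P$ has no 4-crown.*

*Proof :* We build $P^0\subseteq P^1\subseteq\cdots$ in rounds, keeping each $P^n_\sigma$ finite. Let $P^0=V$, with no two elements comparable and $\kappa(v)=\{v\}$.

In round $n$, for every $\sigma$, apply Lemma 2 to $U=P^{n-1}_\sigma$. Adjoin a new *block*
$$(Q\times\{0,1\})\cup\{o\},$$
on which $\kappa=\sigma$. The new relations are

- the product order on $Q\times\{0,1\}$;
- $o<(q,1)$ for all $q$;
- $(q,0)<p$ whenever $p\in P^{n-1}$ and $\pi(q)\le p$.

There are no others. In particular no old element is below a new one, and different blocks of the same round are unrelated. The result is a partial order because $\pi$ is monotone. Put $P=\bigcup P^n$.

The first part of (i) follows by induction. The second holds because the elements above $p\in P^n$ lie in $P^n_{\kappa(p)}$.

In $P^n_\sigma$ we have $\pi(q)\ge(q,0)\le(q,1)\ge o$, so $|\pi|$ is null-homotopic in $|P^n_\sigma|$. By Lemma 2(ii), the inclusion of $|P^{n-1}_\sigma|$ in $|P^n_\sigma|$ kills all reduced homology and all loops. Therefore $|P_\sigma|$ is acyclic and simply connected, and hence contractible. This is (ii).

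For (iii), suppose $x_i\le p_j$ exactly when $i\ne j$, for $1\le i,j\le4$. Let $n$ be least with all $p_j\in P^n$. If $x_i$ was added after round $n$, it has the form $(q,0)$, and the earlier element $\pi(q)$ has the same upper bounds in $P^n$. By repeated replacement we may assume that all $x_i\in P^n$.

No $p_j$ is minimal in $P^n$, since three distinct $x_i$ lie below it. So $n\ge1$, and one of the $p_j$, say $p_1=(q_1,\epsilon_1)$, lies in a block $H$ of round $n$. Then $x_2,x_3,x_4\in H$. It follows that every $p_j$ is either in $H$ or *old*, that is, in $P^{n-1}$.

At most one $p_j$ is old. For suppose $p_3$ and $p_4$ both are. Then $x_3=(r_3,0)$ and $x_4=(r_4,0)$ with $r_3,r_4\le q_1$. By Lemma 2(i) we may assume $\pi(r_3)\le\pi(r_4)$. Since $\pi(r_4)\le p_3$, this gives $x_3\le p_3$, which is false.

Thus at least three of the $p_j$, and so all the $x_i$, lie in $H$. Renumber so that $p_4$ is old if any $p_j$ is, and otherwise lies in $Q\times\{0\}$ if any $p_j$ does. Write $p_j=(q_j,\epsilon_j)$ for $j\le3$.

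If $p_4$ is old or lies in $Q\times\{0\}$, then $x_i=(r_i,0)$ for $i\le 3$. If not, all the $p_j$ lie in $Q\times\{1\}$. Then $x_i\ne o$, and we let $r_i$ be its first coordinate. In both cases, for $i,j\le3$, we have $r_i\le q_j$ exactly when $i\ne j$. This is a 3-crown in $Q$, a contradiction. ∎

We now return to $\mathfrak M$. For a family $\mathcal F$ of sets, let $\mathcal F(x)$ be the collection of members containing $x$. Call $\mathcal F$ *nested on* a set $N$ if the collections $\mathcal F(x)$, $x\in N$, are totally ordered by inclusion. Call it *locally nested* if it is nested on some neighbourhood of each point.

**Lemma 4 :** *Let $\mathcal F$ be a locally finite, locally nested family of open sets, and let $\delta>0$. There is a locally finite open cover $\mathcal U$ of $\mathfrak M$ such that:*

(i) *each member of $\mathcal U$ has diameter at most $\delta$, and $\mathcal F$ is nested on it;*

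(ii) *$\mathcal U$ has no 4-crown;*

(iii) *$\mathcal F\cup\mathcal U$ is locally nested.*

*Proof :* Take a locally finite partition of unity $(h_v)_{v\in V}$ such that each set $\{h_v>0\}$ has the two properties in (i). Let $P,\kappa$ be as in Lemma 3.

Consider the complex of all finite subsets of $V$. By Lemma 3(ii) and induction over skeleta, it has a continuous map $f$ into $|P|$ which carries each closed simplex $\sigma$ into $|P_\sigma|$. Let $a_p(x)$ be the barycentric coordinates of $f((h_v(x))_v)$.

Each simplex has its image in a finite subcomplex. So the $a_p$ are continuous, and locally only finitely many are non-zero. The set $S_x=\{p:a_p(x)>0\}$ is totally ordered, and
$$p\in S_x,\ v\in\kappa(p)\quad\text{imply}\quad h_v(x)>0. \tag{1}$$

Let $b_p$ be proportional to $(a_p-\frac12\max_q a_q)^+$, with $\sum_p b_p=1$. Then each $x$ has a neighbourhood on which $b_p=0$ for all $p\notin S_x$. Put
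$$g_p=\sum_{q\le p}b_q,\qquad \lambda(x)=\frac1{2+\#\mathcal F(x)},\qquad U_p=\{x:g_p(x)>\lambda(x)\}.$$
The set $U_p$ is open, because $g_p$ is continuous and $\lambda$ is upper semicontinuous. Let $\mathcal U$ consist of the non-empty $U_p$.

Let $\theta(x)$ be the least $q\in S_x$ with $g_q(x)>\lambda(x)$. It exists because $g_q(x)=1$ at the top element of $S_x$. Since $S_x\cap{\downarrow p}$ is an initial segment of $S_x$,
$$U_p=\{x:\theta(x)\le p\}. \tag{2}$$
Hence $\mathcal U$ covers $\mathfrak M$. It is locally finite by Lemma 3(i), and it has no 4-crown by Lemma 3(iii). If $x\in U_p$ and $v\in\kappa(p)$, then $v\in\kappa(\theta(x))$. So (1) gives $U_p\subseteq\{h_v>0\}$, which proves (i).

For (iii), fix $x$. Take a neighbourhood on which $\mathcal F$ is nested, $\lambda$ has finitely many values, and $b_p=0$ for $p\notin S_x$. Let $\gamma>0$ be a lower bound for the gaps between those values. Shrink the neighbourhood until every $g_p$ varies on it by less than $\gamma$. This is possible since only finitely many different functions $g_p$ occur there.

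Let $y,z$ lie in this neighbourhood. If $\mathcal F(y)=\mathcal F(z)$, then $\mathcal U(y)$ and $\mathcal U(z)$ are comparable by (2), because $\theta(y),\theta(z)\in S_x$. If $\mathcal F(y)\subsetneq\mathcal F(z)$, then $\lambda(z)\le\lambda(y)-\gamma$. So $y\in U_p$ implies $z\in U_p$, and $\mathcal U(y)\subseteq\mathcal U(z)$. This proves (iii). ∎

The two main theorems now follow.

**Theorem 1 :** *Every metric space has a $\sigma$-locally finite base $\mathcal B$ which is closed under finite intersections and has no 5-crown. In particular its VC dimension is at most $4$.*

*Proof :* Define $\mathcal U_1,\mathcal U_2,\dots$ by applying Lemma 4 at step $n$ with $\mathcal F=\bigcup_{j<n}\mathcal U_j$ and $\delta=1/n$. Their union is a base.

Suppose it contains a 5-crown $B_1,\dots,B_5$, with points $x_1,\dots,x_5$. Assign each $B_j$ to a cover containing it, and let $B_1$ be assigned to the latest of these, $\mathcal U_n$. As $\mathcal U_n$ has no 4-crown, two of the sets, say $B_4$ and $B_5$, come from earlier covers. But $x_4$ and $x_5$ both lie in $B_1$, while $x_4\in B_5\setminus B_4$ and $x_5\in B_4\setminus B_5$. This contradicts Lemma 4(i).

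Let $\mathcal B$ consist of the finite intersections of members of $\bigcup\mathcal U_n$. It is $\sigma$-locally finite. Given a 5-crown in $\mathcal B$, replace each $B_j$ by one of its factors which omits $x_j$. We get a 5-crown in $\bigcup\mathcal U_n$, which is impossible. ∎

**Theorem 2 :** *Let $\mathfrak M$ be a metric space and $\mathcal B$ the base of Theorem 1.*

(i) *Let $\xi_1,\xi_2,\dots$ be independent, strongly measurable mappings into $\mathfrak M$ with common distribution $\mu$. Then $D_n=\sup_{B\in\mathcal B}|\mu_n(B)-\mu(B)|$ is almost surely equal to a random variable. With an absolute constant $C$, for all $n$ and $t>0$,*
$$ED_n\le\frac C{\sqrt n},\qquad P\Big(D_n>\frac C{\sqrt n}+t\Big)\le e^{-2nt^2}.$$
*In particular $D_n\to0$ almost surely.*

(ii) *If $\nu$ has separable support and $\nu_k(B)\to\nu(B)$ for every $B\in\mathcal B$, then $\nu_k\Longrightarrow\nu$.*

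*Proof :* (i) Almost surely all the observations lie in a fixed separable support of $\mu$. Only countably many members of a $\sigma$-locally finite family meet a separable set, and the other members contribute nothing to $D_n$. Apply (A) with $v=4$, and then the Borel–Cantelli lemma.

(ii) This is the classical argument for classes closed under intersection (Billingsley, 1968, Theorem 2.2). By inclusion and exclusion, convergence extends to finite unions of members of $\mathcal B$. The part of an open set $G$ lying in a separable support of $\nu$ is covered by countably many members contained in $G$. So some finite union inside $G$ has $\nu$-measure as near to $\nu(G)$ as we please. Hence $\liminf\nu_k(G)\ge\nu(G)$. ∎

Together, (i) and (ii) recover the almost sure weak convergence proved by Varadarajan. In (ii) convergence is assumed on all of $\mathcal B$. The next theorem decides when continuity sets alone can suffice.

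**Theorem 3 :** *Let $\mathfrak M$ be separable. If $\dim\mathfrak M\ge d\ge1$, every convergence-determining class of Borel sets has $d$ independent members. Consequently $\mathfrak M$ has a distribution-free convergence-determining class if and only if $\dim\mathfrak M<\infty$.*

*Proof :* Let $\mathcal C$ be convergence-determining. We may assume its VC dimension is finite, since otherwise it has independent families of every finite size.

We construct $C_1,\dots,C_d\in\mathcal C$ and closed sets $\mathfrak M=Z_0\supseteq\dots\supseteq Z_d$ with two properties. First, $\dim Z_i\ge d-i$. Second, every open subset of $\mathfrak M$ which meets $Z_i$ meets all $2^i$ cells determined by $C_1,\dots,C_i$. As $Z_d$ is non-empty, this will prove the first assertion.

Suppose $Z=Z_{i-1}$ has been found. By (C), there are $x\in Z$ and $\delta>0$ such that every relatively open neighbourhood of $x$ lying within distance $\delta$ of $x$ has relative boundary of dimension at least $d-i$. Let $D$ be a countable dense subset of $Z$ containing $x$, and let $D'$ consist of its points at distance more than $\delta$ from $x$. Take a measure $\nu$ on $D$ with positive mass at each point. Let $\mathcal C_0$ be the class of $C\in\mathcal C$ with $\nu(\partial C)=0$, that is, with $D\cap\partial C=\emptyset$.

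We claim that some finite subfamily of $\mathcal C_0$ distinguishes $x$ from every point of $D'$. Suppose not. Let $Y$ be the closure in $\{0,1\}^{D'}$ of the restrictions $1_C|_{D'}$, $C\in\mathcal C_0$, and let $e_y$, $y\in D'$, be the coordinate functions on $Y$. By compactness, their pointwise closure contains a function taking the value $1_C(x)$ at $1_C|_{D'}$ for every $C\in\mathcal C_0$. Since the VC dimension is finite, (B) applies. It gives $y_k\in D'$ with $1_C(y_k)\to1_C(x)$ for all $C\in\mathcal C_0$.

Let $\nu_k$ be obtained from $\nu$ by moving the atom at $x$ to $y_k$. Then $\nu_k\to\nu$ on $\mathcal C_0$. But $\nu_k$ does not converge weakly to $\nu$, because the $y_k$ stay away from $x$. This contradiction proves the claim.

For $C$ in this finite subfamily, let $A_C$ be the closure of $\{y\in D:1_C(y)=1_C(x)\}$, and let $A'_C$ be the closure of the rest of $D$. Then $A_C\cup A_C'=Z$, and $x\notin A'_C$ because $x\notin\partial C$.

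The set $W=Z\setminus\bigcup_C A'_C$ is a relatively open neighbourhood of $x$. It misses $D'$, so it lies within distance $\delta$ of $x$. Its relative boundary is contained in $\bigcup_C(A_C\cap A_C')$. By (C), one of the sets $A_C\cap A'_C$ has dimension at least $d-i$. Call it $Z_i$, and put $C_i=C$.

An open set $O$ meeting $Z_i$ contains a point of $D\cap C_i$ and a point of $D\setminus C_i$. Neither point is on $\partial C_i$. So the intersections of $O$ with the interior and with the exterior of $C_i$ both meet $Z_{i-1}$. Each therefore meets all the cells determined by $C_1,\dots,C_{i-1}$. This completes the induction.

If $\dim\mathfrak M=\infty$, it follows that $\mathcal C$ shatters $2n$ points for every $n$. When $\mu$ is uniform on such points, $\sup_{\mathcal C}|\mu_n-\mu|\ge\frac12$. So $\mathcal C$ is not distribution-free.

If $\dim\mathfrak M=d<\infty$, embed $\mathfrak M$ in $\mathbb R^{2d+1}$ and take the traces of the closed lower orthants. They are distribution-free by (A), since orthants with rational vertices give the same supremum. An orthant whose boundary is null has a trace whose boundary in $\mathfrak M$ is null. So convergence on the continuity sets among the traces gives weak convergence in $\mathbb R^{2d+1}$, by Lévy's criterion, and hence in $\mathfrak M$. ∎

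Our last theorem concerns a notion from learning theory. Let $\mathcal H$ be a class of $\pm1$-valued functions on a set $X$. A finitely supported distribution on $X\times\{\pm1\}$ is *realizable* if it is carried by the graph of a member of $\mathcal H$. The *spherical dimension* of $\mathcal H$ is the supremum of those $d$ for which the sphere $S^d$ has a map into the realizable distributions which is continuous in total variation and takes antipodes to distributions with opposite labels. Chornomaz, Moran and Waknine (2025) ask whether finite VC dimension implies finite spherical dimension.

**Theorem 4 :** *For every $d$ there is a finite class of VC dimension at most $3$ and spherical dimension at least $d$. There is also a class of VC dimension at most $3$ and infinite spherical dimension.*

*Proof :* Apply Lemma 4 to the unit sphere $S^d$, with $\mathcal F$ empty and $\delta=1$. We get a finite open cover $\mathcal U$ without 4-crowns, no member of which contains two antipodes.

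Take $X=\mathcal U$. For $x\in S^d$ let $\eta_x(U)$ be $1$ if $x\in U$ and $-1$ otherwise. Four elements of $X$ shattered by these functions would form a 4-crown, so the VC dimension is at most $3$.

Let $(\psi_U)$ be a partition of unity subordinate to $\mathcal U$. Give mass $\frac12\psi_U(x)$ to $(U,1)$ and mass $\frac12\psi_U(-x)$ to $(U,-1)$. This distribution is carried by the graph of $\eta_x$ and depends continuously on $x$. Replacing $x$ by $-x$ reverses its labels.

For the last assertion, take the disjoint union of these domains over all $d$, and extend each function by $-1$. A shattered set lies in a single domain, so it still has at most three elements. ∎

## 3. Concluding remarks and an unsolved problem

The obstruction in Theorem 3 comes from asking one class to serve all limits at once. For any one measure $\nu$ with separable support, the base of Theorem 1 can be made of $\nu$-continuity sets. To see this, replace $\lambda$ in Lemma 4 by $\alpha\lambda$, where $\alpha\in(0,1)$ is chosen so that all the sets $\{g_p=\alpha/k\}$, $k\ge2$, are null. This excludes only countably many $\alpha$. The boundary of $U_p$ lies in the union of these sets and the boundaries of the members of $\mathcal F$, so it is null by induction. For the resulting base, $\nu_k\Longrightarrow\nu$ is equivalent to convergence on every member.

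The construction is an existence proof and gives no practical description of the sets. I do not know whether the number $4$ in Theorem 1 can be lowered.

Between Theorems 2 and 3 lies the one-sided criterion for weak convergence. *Does the Hilbert cube have a class $\mathcal C$ of open sets, of finite VC dimension, such that $\nu_k\Longrightarrow\nu$ whenever $\liminf\nu_k(C)\ge\nu(C)$ for all $C\in\mathcal C$?* Neither the construction above nor the proof of Theorem 3 settles this.
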